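\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}
\title{The Cost of Linear-Quadratic-Gaussian Control near the Minimum Stabilizing Bitrate without Prefix Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this letter, we study Linear Quadratic Gaussian (LQG) control over a noiseless channel that delivers one binary string, possibly empty, per time step. The strings need not be prefix-free. We ask whether the known lower bound on their average length can be approached, and at what control cost. We treat time-invariant, stabilizable and detectable plants with nondegenerate noise and at least one eigenvalue outside the unit circle. We show that finite cost is attainable exactly at rates above a threshold $L_0$, which is the limiting value of the known bound and lies below the threshold of the data-rate theorem. As $\epsilon\to0$, the optimal cost at rate $L_0+\epsilon$ is within constant factors of $\epsilon^{3/2}\exp(\kappa/\sqrt{\epsilon})$. The constant $\kappa$ is explicit and depends only on the number of unstable eigenvalues and the product of their moduli. For scalar plants, the known bound gives only a cost of order $1/\epsilon$. Our converse allows shared randomness, and the matching policy is deterministic.
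\end{abstract}

\section{Introduction}
In this letter, we determine how much control performance must be given up to obtain the full saving in bitrate that comes from dropping prefix constraints. An encoder observes an unstable plant and sends a variable-length packet to the controller at each time step. If the controller can tell where each packet ends, the length of a packet is itself informative. The average length can then fall below the classical limit $\sum_{|\lambda|>1}\log_2|\lambda|$, where $\lambda$ ranges over the eigenvalues of the plant.

Cuvelier, Tanaka, and Heath \cite{cth} bounded this saving. Let $\mathcal{R}(\gamma)$ be the least rate of directed information (DI) from states to controls that is compatible with LQG cost $\gamma$, and let
\begin{equation}\label{eq:theta}
\theta(x)=x+(1+x)\log_2(1+x)-x\log_2x .
\end{equation}
They showed that the average packet length is at least $\theta^{-1}(\mathcal{R}(\gamma))$, even with shared randomness. Their work does not address whether a feedback loop can come close to this value.

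There is an obstacle, which we first describe informally. Packets of mean length $x$ carry $\theta(x)$ bits each only if their lengths are independent and geometric. With such lengths, the logarithm of the volume of the controller's uncertainty performs a random walk. The walk must stay above a floor set by the process noise and below a ceiling set by the cost. These are only of order $\ln\gamma$ apart, and keeping the walk between them sacrifices entropy at a rate of order $1/\ln^2\gamma$. The DI is an average and does not register this loss. We show that the loss governs the tradeoff near the minimum rate, and we compute it.

\subsection{Literature Review}
For prefix-free coding, the DI lower bound goes back to \cite{silva}, and \cite{sdp} expressed $\mathcal{R}(\gamma)$ as a semidefinite program. Schemes that operate within an additive gap above the minimum DI appear in \cite{silva,isit,kh,ti} and, for general nonlinear systems, in \cite{ack}. Nair and Evans \cite{ne} proved mean-square stabilizability at every rate above the classical limit. None of these guarantees applies below that limit. Without prefix constraints, the strongest converse we know of is the one in \cite{cth}, which follows \cite{kh} and uses a bound on one-to-one codes from \cite{sv}.

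The closest achievability result is that of Pearson, Hespanha, and Liberzon \cite{phl}. They found an exact stabilizability condition for noise-free plants when one symbol of a finite alphabet is free and the others have unit cost. Our threshold $L_0$ is the counterpart of their condition for a different symbol cost. The blow-up of the control cost, which is our main subject, is caused by the process noise. Information carried by transmission times is also studied in event-triggered control and estimation \cite{timing,gk}, and information carried by packet lengths under a token bucket is studied in \cite{bucket}.

Several of our tools come from other fields. Inverse-square penalties for confining a running sum are familiar from dc-free codes \cite{chien} and from power--delay tradeoffs \cite{bg}. We use a complex root of a characteristic equation and the associated sine profile. This is the cutoff method of Brunet and Derrida \cite{bd} for traveling fronts, which was applied rigorously to branching random walks in \cite{berard}. Our expansion \eqref{eq:rate}, including its $3\ln\ln\gamma$ term, has the same form as the front velocity predicted in \cite{bdmm}. We also use dithering, as in \cite{silva,isit}, and an exponential drift argument in the manner of \cite{hajek}. The proofs below do not rely on results from these works.

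\subsection{Our contributions}
For the plants described in Section \ref{sec:model} and all small $\epsilon>0$, we prove the following.
\begin{enumerate}
\item Every policy of rate at most $L_0+\epsilon$ has cost at least of order $\epsilon^{3/2}e^{\kappa/\sqrt\epsilon}$, whatever randomness it uses. The proof counts packet sequences and does not use DI.
\item A deterministic policy attains this order. Complex eigenvalues, Jordan blocks, and marginally stable modes are all allowed.
\end{enumerate}
Thus the bound of \cite{cth} identifies the exact stabilization threshold, although the true cost near that threshold exceeds every power of $1/\epsilon$.

\subsection{Notation}
The set $\{0,1\}^*$ of finite binary strings includes the empty string, and $\ell(a)$ is the length of $a$. We write $x_r^t=(x_r,\dots,x_t)$ and $x^t=x_0^t$. The norm $\|\cdot\|$ is Euclidean, $\|x\|_Q^2=x^{\mathrm T}Qx$, and $\lfloor\cdot\rfloor$ acts on vectors coordinatewise. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the plant and the cost matrices, but not on $\epsilon$, on time, or on the policy.

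\section{System Model and Problem Formulation}\label{sec:model}
We use the time-invariant model of \cite{cth}. The state $x_t\in\mathbb{R}^m$ obeys
\begin{equation}\label{eq:plant}
x_{t+1}=Ax_t+Bu_t+w_t ,
\end{equation}
where $x_0$ is Gaussian and the $w_t\sim\mathcal{N}(0,W)$ are IID with $W\succ0$. The cost matrices satisfy $Q\succeq0$ and $R\succ0$. We assume that $(A,B)$ is stabilizable and that $(A,Q^{1/2})$ is detectable. We also assume that $A$ has $k\ge1$ eigenvalues $\lambda_1,\dots,\lambda_k$ of modulus greater than one, counted with multiplicity. Put $h_j=\ln|\lambda_j|$ and $h=\sum_jh_j$.

The packet $a_t\in\{0,1\}^*$ is a measurable function of $(x^t,a^{t-1},d^t,\Omega_{\mathrm E})$. The control $u_t$ is a measurable function of $(a^t,d^t,\Omega_{\mathrm C})$. Here $\{d_t\}$ is a shared IID dither, and $\Omega_{\mathrm E},\Omega_{\mathrm C}$ are private random seeds. The dither, the two seeds, $x_0$, and the noise are mutually independent. A policy is \emph{deterministic} if it uses neither the dither nor the seeds. No prefix constraint is imposed, and the controller receives each $a_t$ as a separate string. The \emph{rate} and the \emph{cost} of a policy are
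\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\E[\ell(a_t)]
\qquad\text{and}\qquad
\limsup_{T\to\infty}\frac1T\sum_{t<T}\E\big[\|x_{t+1}\|_Q^2+\|u_t\|_R^2\big].
\]
Let $\Gamma(L)$ be the infimum of the cost over policies of rate at most $L$. Let $\mathcal{L}(\gamma)$ be the infimum of the rate over policies of cost at most $\gamma$. With $\theta$ as in \eqref{eq:theta}, define
\begin{equation}\label{eq:constants}
L_0=\theta^{-1}\Big(\frac{h}{\ln2}\Big),\qquad
\beta=\ln\Big(2+\frac2{L_0}\Big),\qquad
V=L_0(1+L_0),\qquad
\kappa=\frac{\pi}{k}\sqrt{2\beta V}.
\end{equation}

\section{Matching bounds}
\begin{theorem}\label{thm:main}
Under the assumptions of Section \ref{sec:model}, there are $c,C,\epsilon_0>0$ such that for $0<\epsilon<\epsilon_0$,
\begin{equation}\label{eq:main}
c\,\epsilon^{3/2}e^{\kappa/\sqrt\epsilon}\le\Gamma(L_0+\epsilon)\le C\,\epsilon^{3/2}e^{\kappa/\sqrt\epsilon}.
\end{equation}
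The upper bound is attained by a deterministic, time-varying policy. Consequently, $\Gamma(L)$ is finite if and only if $L>L_0$, and as $\gamma\to\infty$,
\begin{equation}\label{eq:rate}
\mathcal{L}(\gamma)=L_0+\frac{\kappa^2}{\big(\ln\gamma+3\ln\ln\gamma+O(1)\big)^2}.
\end{equation}
\end{theorem}

For comparison, a scalar plant has $\mathcal{R}(\gamma)=h/\ln2+O(1/\gamma)$ \cite{kh}, so the bound of \cite{cth} is $L_0+O(1/\gamma)$. As an example, take $A=8$. Prefix-free coding needs at least three bits per step. Since $\theta(1)=3$, unconstrained coding needs only $1+\epsilon$ bits, and $\kappa=2\pi\sqrt{\ln4}\approx7.40$. The plant $A=2I_3$ has the same two thresholds, but $\kappa\approx2.47$.

Theorem \ref{thm:main} will be deduced from Lemmas \ref{lem:converse} and \ref{lem:policy}. Both keep account of the bits that the encoder has saved, so we begin with this accounting. Throughout, $L=L_0+\epsilon$, statements are made for sufficiently small $\epsilon\in(0,1)$, and limits are taken as $\epsilon\to0$ unless noted otherwise.

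\subsection{Bit credit}
Suppose that the encoder earns $L$ bits of credit per step. Sending $a$ then changes its credit by $\xi(a)=L-\ell(a)$. We often write $\xi$ for $\xi(a)$ inside sums. Let $\rho=2e^{-\beta}=L_0/(1+L_0)$ and $c_0=\frac12\ln(1/\rho)$. The definition of $L_0$ says that $h=\beta L_0-\ln(1-\rho)$. Hence
\[
q(a)=e^{\beta(L_0-\ell(a))-h}=(1-\rho)(\rho/2)^{\ell(a)}
\]
is a probability distribution on $\{0,1\}^*$, under which the length is geometric with ratio $\rho$ and mean $L_0$.

\begin{lemma}\label{lem:root}
There are real numbers $\alpha=\beta+O(\epsilon)$ and $\omega=\sqrt{2\beta\epsilon/V}\,(1+O(\epsilon))$ such that the weights $\mu(a)=e^{\alpha\xi(a)-h}$ satisfy
\begin{equation}\label{eq:root}
\sum_{a\in\{0,1\}^*}\mu(a)e^{\mathrm i\omega\xi(a)}=1 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\Lambda(z)=zL_0-\ln(1-2e^{-z})-h$. For $z=\alpha+\mathrm i\omega$ near $\beta$, the sum in \eqref{eq:root} equals $\exp(\Lambda(z)+\epsilon z)$. We have $\Lambda(\beta)=\Lambda'(\beta)=0$ and $\Lambda''(\beta)=V$. Thus $\Lambda(z)/z=g(z)^2$ near $\beta$, where $g$ is analytic, is real on the real axis, and has $g(\beta)=0$ and $g'(\beta)=\sqrt{V/(2\beta)}$. Take $z=g^{-1}(\mathrm i\sqrt\epsilon)$. The expansions follow because $g^{-1}$ has real Taylor coefficients.
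\end{proof}

Put $N=\pi/\omega$ and $\Delta=e^{\alpha N/k}$. Lemma \ref{lem:root} gives
\begin{equation}\label{eq:scales}
c\,\epsilon^{3/2}\le N^{-3}\le C\epsilon^{3/2},\qquad \Delta^2=(1+o(1))\,e^{\kappa/\sqrt\epsilon}.
\end{equation}
For a credit level $\nu\in\mathbb{R}$, define
\[
s(\nu)=\frac{\sin\omega\nu}{\omega},\qquad G(\nu)=e^{\alpha\nu}s(\nu),\qquad \delta(\nu)=\min\{\nu,N-\nu\}.
\]
Then $|s'|\le1$, and $2\delta/\pi\le s\le\delta$ on $[0,N]$. By \eqref{eq:root},
\begin{equation}\label{eq:harmonic}
\sum_a\mu(a)s(\nu+\xi)=s(\nu),\qquad\text{or equivalently}\qquad\sum_aG(\nu+\xi)=e^hG(\nu).
\end{equation}

We keep the credit in $\cI=[b,N-b]$. The constant $b\ge L_0+4$ depends only on $A$ and is fixed in Lemma \ref{lem:shape}. Note that $s\ge1$ on $\cI$. For $\nu\in\cI$, let
\[
\cE_-(\nu)=\{a:\nu+\xi(a)<b\},\qquad \cE_+(\nu)=\{a:\nu+\xi(a)>N-b\}
\]
be the sets of strings that \emph{underflow} and \emph{overflow}. Let $M_\pm(\nu)$ be their total $\mu$-weights, and put $\cE=\cE_-\cup\cE_+$ and $M=M_-+M_+$.

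Under $\mu$ restricted to $\cE_-(\nu)$ and normalized,
\begin{equation}\label{eq:memoryless}
\nu+\xi=\nu^*-j,
\end{equation}
where $\nu^*\in[b-1,b)$ is fixed and $j\ge0$ is geometric with ratio $2e^{-\alpha}\to\rho$. Since $|s(x)-x|\le\omega^2|x|^3$, the mean of $s(\nu+\xi)$ under this law is $\nu^*-L_0+o(1)$, uniformly in $\nu$. On $\cE_+(\nu)$ we have $N-b<\nu+\xi\le N-b+L<N$. Therefore
\begin{equation}\label{eq:exit}
0\le\sum_{a\in\cE_-(\nu)}\mu(a)s(\nu+\xi)\le\Big(b-\frac{L_0}2\Big)M_-(\nu),\qquad
0\le\sum_{a\in\cE_+(\nu)}\mu(a)s(\nu+\xi)\le bM_+(\nu).
\end{equation}
An underflow requires $\ell(a)>\nu-b$, and an overflow requires $\delta(\nu)<b+L$. Hence
\begin{equation}\label{eq:exitmass}
M(\nu)\le Ce^{-c_0\delta(\nu)}.
\end{equation}

\subsection{Lower bound}
An encoder that spends fewer than $L$ bits per step must overflow regularly. We show that the packet sequences leading to an overflow are too few to locate the state.

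\begin{lemma}\label{lem:converse}
There is $c>0$ such that for every policy and every horizon $T$,
\begin{equation}\label{eq:tail}
(L+1)\sum_{t<T}\Prob\big[\|x_{t+1}\|>c\Delta\big]\ge\sum_{t<T}\big(L-\E[\ell(a_t)]\big)-N-1 .
\end{equation}
Moreover, every policy of rate at most $L-\epsilon^{3/2}$ has cost at least $c\,\epsilon^{3/2}\Delta^2$.
\end{lemma}
\begin{proof}
Start from $\nu_0=b+1$. Set $\nu_{t+1}=b+1$ if $a_t\in\cE_-(\nu_t)$, set $\nu_{t+1}=N-b-1$ if $a_t\in\cE_+(\nu_t)$, and set $\nu_{t+1}=\nu_t+\xi(a_t)$ otherwise. Let $n_-$ and $n_+$ count the underflows and overflows before time $T$. Relative to $\nu_t+\xi(a_t)$, an underflow adds at least $1$, and an overflow removes at most $L+1$. Since $\nu_T-\nu_0\le N$,
\begin{equation}\label{eq:balance}
(L+1)\,n_+\ge n_-+\sum_{t<T}\big(L-\ell(a_t)\big)-N .
\end{equation}

We first count packet sequences. Let $\mathcal{B}_n$ be the set of sequences of $n$ packets that, from credit $b+1$, cause no underflow. Let $\mathcal{A}_n\subseteq\mathcal{B}_n$ contain those whose last packet overflows. Let $g_n$ be $e^{-hn}$ times the sum over $\mathcal{B}_n$ of $G$ at the final credit. On $[N-b-1,N-b+L]$ we have $s\ge6/\pi$. As $\alpha>\ln2$, it follows that $G'(\nu)\ge e^{\alpha\nu}(\alpha s(\nu)-1)\ge ce^{\alpha N}$ there. So the reset after an overflow lowers $G$ by at least $ce^{\alpha N}$. By \eqref{eq:harmonic} and \eqref{eq:exit}, $\sum_{a\notin\cE_-(\nu)}G(\nu+\xi)\le e^hG(\nu)$ on $\cI$. These two facts give
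\[
g_n+ce^{\alpha N}e^{-hn}|\mathcal{A}_n|\le g_{n-1}.
\]
Since $g_n\ge0$ and $g_0=G(b+1)\le C$, we obtain
\begin{equation}\label{eq:count}
\sum_{n\ge1}e^{-hn}|\mathcal{A}_n|\le Ce^{-\alpha N}=C\Delta^{-k}.
\end{equation}

Next we bound what a single sequence can accomplish. Choose $\Pi\in\mathbb{R}^{k\times m}$ of rank $k$ and norm one with $\Pi A=A_{\mathrm u}\Pi$ and $|\det A_{\mathrm u}|=e^h$. Let $E_r$ be the event that $r=0$ or that $a_{r-1}$ underflows. Fix $\bar a\in\mathcal{A}_n$. Let $\bar x$ be the state that would be reached at time $r+n$ if the controller were given $\bar a$ in place of $a_r^{r+n-1}$. Then $\Pi\bar x=A_{\mathrm u}^{n-1}\Pi w_r+\Xi$, where $\Xi$ and $E_r$ are jointly independent of $w_r$. The density of $A_{\mathrm u}^{n-1}\Pi w_r$ is at most $Ce^{-hn}$. Thus, for any $\varrho>0$,
\begin{equation}\label{eq:ball}
\Prob\big[E_r,\ a_r^{r+n-1}=\bar a,\ \|x_{r+n}\|\le\varrho\big]\le\Prob\big[E_r,\ \|\Pi\bar x\|\le\varrho\big]\le C\varrho^ke^{-hn}\,\Prob[E_r].
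\end{equation}
If $a_t$ overflows and $r\le t$ is the latest time for which $E_r$ holds, then $a_r^t\in\mathcal{A}_{t-r+1}$. Summing \eqref{eq:ball} over $\bar a$, $n$, and $r<T$, and using \eqref{eq:count}, gives
\begin{equation}\label{eq:goodoverflow}
\sum_{t<T}\Prob\big[a_t\text{ overflows},\ \|x_{t+1}\|\le\varrho\big]\le C(\varrho/\Delta)^k\,(1+\E[n_-]).
\end{equation}
Take $\varrho=c\Delta$, with $c$ so small that $C(\varrho/\Delta)^k\le1/(L+1)$. Subtracting $L+1$ times \eqref{eq:goodoverflow} from the expectation of \eqref{eq:balance} proves \eqref{eq:tail}.

If the rate is at most $L-\epsilon^{3/2}$, then \eqref{eq:tail} gives $\liminf_{T\to\infty} T^{-1}\sum_{t<T}\E\|x_{t+1}\|^2\ge c\,\epsilon^{3/2}\Delta^2$. By detectability, $A-K'Q^{1/2}$ is stable for some $K'$. Write \eqref{eq:plant} as this stable system driven by $K'Q^{1/2}x_t+Bu_t+w_t$. A stable system has finite $\ell_2$ gain and $R\succ0$, so the same limit is at most $C(1+\text{cost})$. The second claim follows because $\epsilon^{3/2}\Delta^2\to\infty$.
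\end{proof}

\subsection{Upper bound}
Our decoder will locate the unstable part of the state in a box of volume $G(\nu_t)$. Each packet selects a slice of this box, and the plant then expands the slice. We first analyze the credit and the side lengths as a Markov chain, and then build a code that realizes the chain.

Introduce an \emph{escape} symbol $\dagger$ with $\ell(\dagger)=0$. For $\nu\in\cI$, define
\begin{equation}\label{eq:p}
p(a|\nu)=\frac{\mu(a)s(\nu+\xi)}{s(\nu)}=\frac{G(\nu+\xi)}{e^hG(\nu)}\quad(a\notin\cE(\nu)),\qquad
p(\dagger|\nu)=\sum_{a\in\cE(\nu)}\frac{\mu(a)s(\nu+\xi)}{s(\nu)} .
\end{equation}
By \eqref{eq:harmonic} and \eqref{eq:exit}, this is a probability distribution on finitely many symbols. From now on, let $\nu_0=N/2$ and draw $\sigma_t$ from $p(\cdot|\nu_t)$. Put $\nu_{t+1}=\nu_t$ if $\sigma_t=\dagger$, and $\nu_{t+1}=\nu_t+\xi(\sigma_t)$ otherwise. Write $\delta_t=\delta(\nu_t)$. From \eqref{eq:exit}, \eqref{eq:exitmass}, and $p(a|\nu)\le\mu(a)(1+|\xi|)$, we get
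\begin{equation}\label{eq:rare}
\Prob\big[\sigma_t=\dagger\text{ or }\ell(\sigma_t)>\delta_t\,\big|\,\sigma^{t-1}\big]\le Ce^{-c_0\delta_t}.
\end{equation}
Fix the block length $T=\lceil N^4\rceil$, and write $\langle X_t\rangle=T^{-1}\sum_{t<T}\E[X_t]$.

\begin{lemma}\label{lem:occupation}
For each fixed $\zeta\in(0,c_0]$, we have $\langle e^{-\zeta\delta_t}\rangle\le CN^{-3}$, where $C$ may depend on $\zeta$ and $b$.
\end{lemma}
\begin{proof}
Given a function $F$ on $\mathbb{R}$, put $\Psi=F/s$ on $(0,N)$, and define
\[
\mathcal{D}F(\nu)=\sum_a\mu(a)F(\nu+\xi)-F(\nu),\qquad
\mathcal{X}F(\nu)=\sum_{a\in\cE(\nu)}\mu(a)\big[F(\nu+\xi)-\Psi(\nu)s(\nu+\xi)\big].
\]
By \eqref{eq:p}, $\E[\Psi(\nu_{t+1})-\Psi(\nu_t)\,|\,\nu_t=\nu]=(\mathcal{D}F(\nu)-\mathcal{X}F(\nu))/s(\nu)$. If $|\Psi|\le C$ on $\cI$, telescoping gives
\begin{equation}\label{eq:telescope}
\Big|\Big\langle\frac{\mathcal{D}F(\nu_t)}{s(\nu_t)}\Big\rangle-\Big\langle\frac{\mathcal{X}F(\nu_t)}{s(\nu_t)}\Big\rangle\Big|\le\frac CT .
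\end{equation}

First take $F(\nu)=(1-2\nu/N)\cos\omega\nu$. By \eqref{eq:root},
\[
\mathcal{D}F(\nu)=-\frac2N\Big[\cos\omega\nu\sum_a\mu(a)\,\xi\cos\omega\xi-\sin\omega\nu\sum_a\mu(a)\,\xi\sin\omega\xi\Big].
\]
The first sum is $O(\omega^2)$, because $\sum_a\mu(a)\sin\omega\xi=0$ and $|\xi\cos\omega\xi-\omega^{-1}\sin\omega\xi|\le\omega^2|\xi|^3$. The second sum is $O(\omega)$. Since $\sin\omega\nu=\omega s(\nu)$, we have $|\mathcal{D}F|\le CN^{-3}s$ on $\cI$.

We claim that $\mathcal{X}F\ge cM$ on $\cI$. The function $\Psi(\nu)=(1-2\nu/N)\,\omega\cot\omega\nu$ is symmetric about $N/2$ and decreasing on $(0,N/2]$. It satisfies $0\le\Psi\le1/b$ on $\cI$, and it tends to $1/\nu$ locally uniformly on $(0,\infty)$. By \eqref{eq:memoryless}, the normalized mean of $F(\nu+\xi)$ over $\cE_-(\nu)$ is $1+o(1)$. By \eqref{eq:exit}, the underflows therefore contribute at least
\[
M_-(\nu)\Big[1+o(1)-\frac{b-L_0/2}{b}\Big]\ge cM_-(\nu).
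\]
Each overflow contributes $\mu(a)s(\nu+\xi)[\Psi(\nu+\xi)-\Psi(\nu)]\ge0$. If $\cE_+(\nu)$ is nonempty, it contains the empty string, and $b\le N-\nu<b+L$. That string alone contributes $(1-\rho)L_0/(N-\nu)+o(1)\ge cM_+(\nu)$. This proves the claim, and \eqref{eq:telescope} yields
\begin{equation}\label{eq:exitrate}
\langle M(\nu_t)/s(\nu_t)\rangle\le CN^{-3}.
\end{equation}

Now take $F(\nu)=e^{-\zeta\nu/2}+e^{-\zeta(N-\nu)/2}$. The sums $\sum_a\mu(a)e^{\pm\zeta\xi/2}$ tend to $\sum_aq(a)e^{\pm\zeta(L_0-\ell(a))/2}$. Both limits exceed one, by the strict form of Jensen's inequality. So $\mathcal{D}F\ge cF$. By \eqref{eq:exit} and \eqref{eq:memoryless},
\[
\mathcal{X}F(\nu)\le\sum_{a\in\cE(\nu)}\mu(a)F(\nu+\xi)\le CM(\nu).
\]
Hence \eqref{eq:telescope} and \eqref{eq:exitrate} give $\langle F(\nu_t)/s(\nu_t)\rangle\le CN^{-3}$. Finally, $e^{-\zeta\delta}\le Ce^{-\zeta\delta/2}/\delta\le CF/s$ on $\cI$.
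\end{proof}

We next specify the shape of the box. For a constant $0<\tau\le\min\{c_0,\beta/(4k^2)\}$, the target for the logarithm of side $j$ is
\[
f_j(\nu)=\frac1k\ln G(\nu)+\tau\Big(j-\frac{k+1}2\Big)\delta(\nu),\qquad j=1,\dots,k .
\]
The second term spreads the sides apart, which will make the shear caused by Jordan blocks negligible. On $\cI$ we have $\alpha\delta\le\ln G\le\alpha N-\alpha\delta/2+C$. The bound on $\tau$ then gives
\begin{equation}\label{eq:targets}
\tau\delta\le f_j\le\ln\Delta-\tau\delta+C,\qquad f_i-f_j\ge\tau\delta\quad(j<i).
\end{equation}
The actual logarithmic sides $Z_t\in\mathbb{R}^k$ start from $Z_0=f(\nu_0)$. Let $D_t=Z_t-f(\nu_t)$, and let $i_t$ be the first index that maximizes $D_{t,j}$. If $\sigma_t=\dagger$, put $Z_{t+1}=f(\nu_{t+1})$. Otherwise put
\begin{equation}\label{eq:sides}
Z_{t+1,j}=Z_{t,j}+h_j+\ind{j=i_t}\ln p(\sigma_t|\nu_t).
\end{equation}
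By \eqref{eq:p}, $\sum_jZ_{t,j}=\ln G(\nu_t)$ for all $t$, so the coordinates of $D_t$ sum to zero.

\begin{lemma}\label{lem:shape}
The constants $b$, $\tau$, and $\eta\in(0,1]$ can be chosen, depending only on $A$, so that $Y_t=\exp(\eta\|D_t\|-\eta\tau\delta_t/4)$ satisfies $\langle Y_t\rangle\le CN^{-3}$.
\end{lemma}
\begin{proof}
In this proof, $c_1$, $C_1$, and $C_2$ depend only on $A$. Condition on $\sigma^{t-1}$, write $D=D_t$ and $i=i_t$, and let $\chi=\epsilon+\tau+1/b$. Define $X(a)\in\mathbb{R}^k$ by
\[
X_j(a)=h_j-h\ind{j=i}+\Big(\ind{j=i}-\frac1k\Big)\beta\,(L_0-\ell(a)).
\]
Suppose that $\sigma_t=a\ne\dagger$. Since $s\ge b/2$ on $\cI$, we have $|\ln s(\nu_{t+1})-\ln s(\nu_t)|\le2|\xi|/b$. Together with \eqref{eq:p}, \eqref{eq:sides}, and $\alpha=\beta+O(\epsilon)$, this shows that each of
\[
\|D_{t+1}-D-X(a)\|,\qquad \ln\frac{p(a|\nu_t)}{q(a)},\qquad \tau|\delta_{t+1}-\delta_t|
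\]
is at most $C_1\chi(1+\ell(a))$. Writing $g(a)=\|D+X(a)\|-\|D\|$, we obtain
\begin{equation}\label{eq:drift}
\E\big[Y_{t+1}\ind{\sigma_t\ne\dagger}\,\big|\,\sigma^{t-1}\big]\le Y_t\sum_aq(a)\exp\big(\eta g(a)+3C_1\chi(1+\ell(a))\big).
\end{equation}
The coordinates of $D$ sum to zero and $D_i$ is the largest, so
\[
\sum_aq(a)D^{\mathrm T}X(a)=\sum_jh_j(D_j-D_i)\le-\frac{\min_jh_j}{\sqrt k}\|D\| .
\]
For $D\neq0$ we have $g\le(D^{\mathrm T}X+\|X\|^2/2)/\|D\|$. Hence $\sum_aq(a)g(a)\le-c_1$ whenever $\|D\|\ge C_2$, for suitable $c_1\in(0,1)$ and $C_2$. Also $|g(a)|\le\|X(a)\|\le C_1(1+\ell(a))$, and $\ell$ has exponential tails under $q$. By the inequality $e^y\le1+y+y^2e^{|y|}$, we can fix a small $\eta$ such that the sum in \eqref{eq:drift}, with $\chi$ replaced by zero, is at most $1-c_1\eta/2$ for all $\|D\|\ge C_2$. Restoring $\chi$ adds at most
\[
\sum_aq(a)e^{\eta C_1(1+\ell(a))}\big(e^{3C_1\chi(1+\ell(a))}-1\big),
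\]
which, for $\eta$ small, tends to zero with $\chi$. Fix $\tau$ small and $b$ large so that this is at most $c_1\eta/4$ for all small $\epsilon$.

If $\|D\|<C_2$, the right side of \eqref{eq:drift} is at most $Ce^{-\eta\tau\delta_t/4}$. If $\sigma_t=\dagger$, then $Y_{t+1}=e^{-\eta\tau\delta_t/4}$. Thus, in all cases,
\[
\E[Y_{t+1}\,|\,\sigma^{t-1}]\le(1-c_1\eta/4)Y_t+Ce^{-\eta\tau\delta_t/4}.
\]
Take expectations and sum over $t<T$. The result follows from $Y_0\le1$ and Lemma \ref{lem:occupation}.
\end{proof}

We now construct the code for one block. It tracks the state modulo the box. The tracked point then stays exactly uniform in spite of the noise, and the occasional wrap-around is reported separately.

\begin{lemma}\label{lem:block}
Let $e_{t+1}=Ae_t+w_t$, and let the dither be uniform on $[0,1)^k$. Let $e_0\in[0,1)^m$ have any distribution, independent of the noise and the dither. There is a zero-delay code for $e^{T-1}$, with estimates $\hat e_t$ computed from $(a^t,d^t)$, such that
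\begin{equation}\label{eq:block}
\E\Big[\Big(\sum_{t<T}\ell(a_t)-LT\Big)^+\Big]\le CTN^{-3},\qquad
\E\Big[\sum_{t<T}\|e_t-\hat e_t\|^2\Big]\le CTN^{-3}\Delta^2 .
\end{equation}
The constant $C$ does not depend on the distribution of $e_0$.
\end{lemma}
\begin{proof}
\emph{Coordinates.} Put $A$ in real Jordan form. We estimate the modes with $|\lambda|\le1$ by zero. Their mean-square error is at most $CT^{2m}\le CN^{-3}\Delta^2$. The remaining $k\times k$ matrix is block lower triangular, and each diagonal block is some $e^{h_j}$ times an orthogonal matrix. Let $U$ be the block diagonal matrix of these orthogonal factors, and let $y_t$ be $U^{-t}$ times the unstable part of $e_t$. Then $\|y_0\|\le C$ and
\[
y_{t+1}=(H+J_t)y_t+v_t .
\]
Here $H=\operatorname{diag}(e^{h_j})$, the matrices $J_t$ are strictly lower triangular with $\|J_t\|\le C$, and the $v_t$ are independent with $\E\|v_t\|\le C$.

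\emph{Quantizer.} Both ends compute $\nu_t$ and $Z_t$ from the past symbols by the rules above. Let $S_t=\operatorname{diag}(e^{Z_{t,j}})$. Both ends also keep a corner point $o_t$, starting from $o_0=-S_0d_0$. The encoder writes
\[
S_t^{-1}(y_t-o_t)=n_t+\phi_t,\qquad n_t\in\mathbb{Z}^k,\quad\phi_t\in[0,1)^k .
\]
It divides $[0,1)$, in a fixed order, into intervals of lengths $p(\cdot|\nu_t)$. The symbol $\sigma_t$ is the label of the interval that contains coordinate $i_t$ of $\phi_t$. The encoder also computes $r_t=\lfloor S_t\phi_t/\Delta\rfloor$. The packet will identify $(\sigma_t,n_t,r_t)$, and the estimate is $\hat y_t=o_t+S_tn_t+\Delta r_t$. Its error in coordinate $j$ is at most $\min\{e^{Z_{t,j}},\Delta\}$.

If $\sigma_t\ne\dagger$, the decoder learns a slice of the box. That is, $y_t=o_t^++S_t^+\phi_t^+$, where $o_t^+$ is known, $\phi_t^+\in[0,1)^k$, and $S_t^+$ is $S_t$ with entry $i_t$ multiplied by $p(\sigma_t|\nu_t)$. By \eqref{eq:sides}, $S_{t+1}=HS_t^+$. We set $o_{t+1}=(H+J_t)o_t^+$, which gives
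\begin{equation}\label{eq:normal}
n_{t+1}+\phi_{t+1}=\phi_t^++S_{t+1}^{-1}J_tH^{-1}S_{t+1}\phi_t^++S_{t+1}^{-1}v_t .
\end{equation}
If $\sigma_t=\dagger$, we set $o_{t+1}=(H+J_t)(o_t+S_tn_t)-S_{t+1}d_{t+1}$, which gives
\begin{equation}\label{eq:escape}
n_{t+1}+\phi_{t+1}=d_{t+1}+S_{t+1}^{-1}(H+J_t)S_t\phi_t+S_{t+1}^{-1}v_t .
\end{equation}

We claim that $\phi_t$ is uniform given $\sigma^{t-1}$. At $t=0$ and after an escape, this is ensured by the fresh dither. Otherwise we argue by induction. If $\phi_t$ is uniform given $\sigma^{t-1}$, then $\phi_t^+$ is uniform given $(\sigma^t,v_t)$. In \eqref{eq:normal}, coordinate $j$ of $\phi_t^+$ is shifted by an amount that depends only on $(\sigma^t,v_t)$ and on the preceding coordinates. Modulo one, such a map preserves the uniform distribution. This proves the claim. The symbols therefore follow the chain \eqref{eq:p}, and Lemma \ref{lem:shape} applies.

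\emph{Packets.} If $\sigma_t\ne\dagger$, $\ell(\sigma_t)\le\delta_t$, and $n_t=r_t=0$, the packet is $a_t=\sigma_t$. In every other case the packet begins with $\lfloor\delta_t\rfloor+1$ zeros. These are followed by prefix-free descriptions of $n_t$ and $r_t$, one bit that says whether $\sigma_t=\dagger$, and the string $\sigma_t$ if there is one. The decoder distinguishes the two formats by comparing $\ell(a_t)$ with $\delta_t$. An integer vector $n$ has a prefix-free description of at most $C+C\ln(1+\|n\|_1)$ bits. Hence
\begin{equation}\label{eq:overhead}
0\le\ell(a_t)-\ell(\sigma_t)\le C\delta_t\Big[\ln(1+\|n_t\|_1)+\ln(1+\|r_t\|_1)+\ind{\sigma_t=\dagger\text{ or }\ell(\sigma_t)>\delta_t}\Big].
\end{equation}
Also $\ell(\sigma_t)\le L+\nu_t-\nu_{t+1}$, so that $\sum_{t<T}\ell(\sigma_t)\le LT+N$ on every path.

\emph{Error and length.} Let $\psi_t=\exp(2\|D_t\|-\tau\delta_t)$. By \eqref{eq:targets},
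\begin{equation}\label{eq:psi}
e^{-Z_{t,j}}\le\psi_t,\qquad e^{Z_{t,j}}\le C\Delta\psi_t,\qquad e^{Z_{t,j}-Z_{t,i}}\le\psi_t\quad(j<i).
\end{equation}
Moreover,
\begin{equation}\label{eq:psiY}
\min\{1,\psi_t^2\}+\delta_t\ln(1+C\psi_t)\le C\delta_t\psi_t^{\eta/2}\le CY_t .
\end{equation}
Thus $\|y_t-\hat y_t\|^2\le C\Delta^2Y_t$, and Lemma \ref{lem:shape} gives the second bound in \eqref{eq:block}.

It remains to bound the three terms in \eqref{eq:overhead}. By \eqref{eq:rare} and $\tau\le c_0$, the last term has conditional mean at most $CY_t$. By \eqref{eq:psi}, $\|r_t\|_1\le C\psi_t$, so the middle term is at most $CY_t$ by \eqref{eq:psiY}. For the first term there are three cases.

If $t=0$, then $\|n_0\|_1\le C$, and the term is at most $CN$.

Suppose that $t\ge1$ and $\sigma_{t-1}\ne\dagger$. By \eqref{eq:normal} and \eqref{eq:psi}, each coordinate of $n_t+\phi_t$ is within $\varrho=C\psi_t(1+\|v_{t-1}\|)$ of the same coordinate of $\phi_{t-1}^+$. Therefore
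\[
|n_{t,j}|\le\lfloor\phi_{t-1,j}^++\varrho\rfloor-\lfloor\phi_{t-1,j}^+-\varrho\rfloor .
\]
Given $(\sigma^{t-1},v_{t-1})$, the right side has mean $2\varrho$. So $\E[\|n_t\|_1\,|\,\sigma^{t-1}]\le C\psi_t$. By Jensen's inequality and \eqref{eq:psiY}, the term has conditional mean at most $CY_t$.

Suppose finally that $\sigma_{t-1}=\dagger$. Then $Z_t=f(\nu_{t-1})$. Since $H+J_{t-1}$ is lower triangular, \eqref{eq:escape} and \eqref{eq:targets} give $\E[\|n_t\|_1\,|\,\sigma^{t-1}]\le Ce^{\|D_{t-1}\|}$. By Jensen's inequality and \eqref{eq:rare}, this case contributes at most
\[
C\,\E\big[\delta_{t-1}e^{-c_0\delta_{t-1}}(1+\|D_{t-1}\|)\big]\le C\,\E[Y_{t-1}].
\]
Summing over $t$ bounds the first expectation in \eqref{eq:block} by $CN+CT\langle Y_t\rangle\le CTN^{-3}$.
\end{proof}

\begin{lemma}\label{lem:policy}
There is a deterministic policy with rate at most $L+CN^{-3}$ and cost at most $CN^{-3}\Delta^2$.
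\end{lemma}
\begin{proof}
The controls will be functions of the packets, so both ends can subtract their effect from the state. It is therefore enough to estimate the uncontrolled state, defined by $\tilde x_0=x_0$ and $\tilde x_{t+1}=A\tilde x_t+w_t$. Denote its estimate by $\hat x_t$, with $\hat x_{-1}=0$.

Divide time into blocks of length $T$. In the block that starts at $t_0$, the encoder places a prefix-free description of $n=\lfloor\tilde x_{t_0}-A\hat x_{t_0-1}\rfloor$ at the front of the first packet. It then applies Lemma \ref{lem:block} to
\[
e_t=\tilde x_{t_0+t}-A^t(A\hat x_{t_0-1}+n).
\]
We remove the dither one block at a time. Once it is fixed in the earlier blocks, the distribution of $e_0$ is determined. By Markov's inequality, there is a value of the current block's dither for which both expectations in \eqref{eq:block}, conditioned on that value, are at most three times the stated bounds. Fix such a value.

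The error bound for the preceding block gives $\E\|n\|^2\le CT\Delta^2$, and this also holds in the first block. Describing $n$ thus takes at most $CN\le CTN^{-3}$ bits on average. The rate is at most $L+CN^{-3}$, and the time-average squared error is at most $CN^{-3}\Delta^2$.

Choose $K$ with $A+BK$ stable, and let $u_t$ be $K$ times the resulting estimate of $x_t$. Then
\[
u_t=Kx_t-K(\tilde x_t-\hat x_t),\qquad x_{t+1}=(A+BK)x_t-BK(\tilde x_t-\hat x_t)+w_t .
\]
The finite $\ell_2$ gain of this system bounds the cost by $C(1+N^{-3}\Delta^2)\le CN^{-3}\Delta^2$.
\end{proof}

We can now prove Theorem \ref{thm:main}. Let $\Phi(\epsilon)=\epsilon^{3/2}e^{\kappa/\sqrt\epsilon}$. Lemmas \ref{lem:converse} and \ref{lem:policy}, together with \eqref{eq:scales}, give
\[
\Gamma(L_0+\epsilon-\epsilon^{3/2})\ge c\,\Phi(\epsilon),\qquad \Gamma(L_0+\epsilon+C\epsilon^{3/2})\le C\,\Phi(\epsilon).
\]
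Changing $\epsilon$ by $O(\epsilon^{3/2})$ changes $1/\sqrt\epsilon$ by $O(1)$, and hence changes $\Phi$ by a bounded factor. This proves \eqref{eq:main}. Since $\Gamma$ is nonincreasing and $\Phi(\epsilon)\to\infty$, the function $\Gamma$ is finite exactly on $(L_0,\infty)$.

For \eqref{eq:rate}, put $\epsilon_\pm=\kappa^2/(\ln\gamma+3\ln\ln\gamma\pm C')^2$. As $\gamma\to\infty$, we have $\Phi(\epsilon_\pm)/\gamma\to\kappa^3e^{\pm C'}$. For a large constant $C'$ and all large $\gamma$, \eqref{eq:main} gives $\Gamma(L_0+\epsilon_+)>\gamma>\Gamma(L_0+\epsilon_-)$. Thus $\epsilon_+\le\mathcal{L}(\gamma)-L_0\le\epsilon_-$, which completes the proof. \hfill$\square$

\section{Conclusion}
For the plants of Section \ref{sec:model}, removing prefix constraints lowers the stabilization threshold from $h/\ln2$ to exactly $\theta^{-1}(h/\ln2)$. Coming within $\epsilon$ of the new threshold costs $\epsilon^{3/2}e^{\kappa/\sqrt\epsilon}$, up to constant factors. In this regime, shared randomness can improve the cost by at most a constant factor. The exponent is inversely proportional to the number of unstable modes, because all of them can be used together to absorb fluctuations in packet length.

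We have not determined whether $\Gamma(L_0+\epsilon)/\Phi(\epsilon)$ converges. Our policy also sends occasional long packets to report wrap-arounds. The corresponding tradeoff under a hard limit on packet length remains open.

\end{document}
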